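# Beyond Hadamard Response: Simulating Any Locally Private Scheme Symmetrically, Unconditionally, and with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hadamard Response estimates a $k$-ary distribution under $\varepsilon$-local differential privacy with $\log k+2$ bits per user, one mechanism common to all users, and no shared randomness. We show that the same is possible, with nearly the same message length, for every statistical task.

Consider any non-interactive private-coin scheme for $n$ users with i.i.d. data. We construct one $\varepsilon$-private mechanism with messages of $\log k+\varepsilon\log e+\log\log k+O_\delta(1)$ bits. From $(1+\delta)n$ of its reports, the server can regenerate the entire transcript of the original scheme with negligible total variation error. For fixed $\varepsilon$ and $\delta$, this holds once $n$ is nearly linear in $k$. For $\varepsilon\le1$ and a constant factor more users, $\log k+2$ bits suffice, and one bit suffices if users may run different mechanisms. Earlier general compression methods need shared randomness or cryptographic assumptions.

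For $e^\varepsilon\le ck$, the message length is optimal up to an additive $\log\log k+O_\delta(1)$. For fixed $\varepsilon$, the requirement on $n$ is optimal up to logarithmic factors.

## 1 Introduction

Under local differential privacy (LDP), each user randomizes a sample before sending it to a server. Natural mechanisms such as RAPPOR [12] and subset selection [26] send about $k$ bits for a domain of size $k$. Acharya, Sun and Zhang [1] showed that this is unnecessary for distribution estimation. Their Hadamard Response (HR) has order-optimal sample complexity with $\log k+2$ bits.

HR is *symmetric*, meaning that everyone runs the same mechanism, and it uses *private coins* only. These properties allow reports to be anonymized or shuffled. Short-message schemes have since been designed for other tasks, each with its own analysis. We ask for a theorem that covers all tasks at once.

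**1. Utility.** Can one retain everything a server could do with the original reports, using almost the same number of users?

**2. Privacy.** Can this be done with the same $\varepsilon$ and no computational assumption?

**3. Communication.** How long must the messages of such a symmetric private-coin scheme be?

We answer the first two questions positively and determine the third up to $\log\log k+O(1)$ bits. The server does not reproduce reports one at a time. It pools all the messages and generates a fresh collection of reports from the pool.

### 1.1 Organization

Section 2 gives definitions, earlier work and our results. Section 3 describes the server's procedure. Sections 4 and 5 construct the mechanisms for high privacy and for general $\varepsilon$. Section 6 states the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $k\ge2$, $\log$ has base 2, and $\Delta_k$ is the set of distributions on $[k]$. Unless stated otherwise, $C,c>0$ are absolute constants that may change between occurrences. Put
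$$t=e^\varepsilon-1,\qquad \rho=\frac1{e^\varepsilon+1},\qquad \gamma=t\rho .$$

**Local privacy.** A mechanism $Q$ has a finite output set and columns $v_z=Q(z|\cdot)\in\mathbb R^k$. We discard zero columns. On an input drawn from $p$, the output has law $pQ(z)=\langle v_z,p\rangle$. The mechanism is $\varepsilon$-LDP if any two entries of a column have ratio at most $e^\varepsilon$. With $b_z=\min_xv_z(x)$, we then have
$$v_z=b_z(\mathbf 1+tf_z),\qquad f_z\in[0,1]^k,\qquad \sum_zb_z\le1. \tag{1}$$
A mechanism with $K$ outputs uses $\log K$ bits.

**Simulation.** A *scheme* is a list $(Q_1,\dots,Q_n)$ of $\varepsilon$-LDP mechanisms, applied independently to i.i.d. samples from an unknown $p$. We say that $N$ users of $W$ *simulate* the scheme with error $\alpha$ if one randomized map takes $(pW)^{\otimes N}$ to within total variation $\alpha$ of $\bigotimes_i pQ_i$, for every $p\in\Delta_k$. Every estimator or test for the scheme then works for $W$, losing at most $\alpha$ in success probability.

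We say that $W$ simulates $Q$ at *rate* $r$ if $\lceil rn\rceil$ users of $W$ simulate $n$ users of $Q$ with error tending to zero as $n\to\infty$.

**Fisher information.** Let $\mathcal V=\{u\in\mathbb R^k:\sum_xu_x=0\}$, and define the quadratic form
$$F_Q(p)[u]=\sum_z\frac{\langle v_z,u\rangle^2}{\langle v_z,p\rangle},\qquad u\in\mathcal V .$$
The Gaussian vectors $\mathcal N(p,\Sigma)$ below are supported on $p+\mathcal V$. Their precisions $\Sigma^{-1}$, and all comparisons involving precisions or Fisher forms, are taken on $\mathcal V$.

### 2.1 The privatization mechanisms

**Hadamard Response.** The high privacy version of HR is $Q(z|x)=(1+\gamma H_{x+1,z})/K$, where $H$ is a Sylvester Hadamard matrix of order $K\in(k,2k]$.

**Label-invariant mechanisms.** These are mechanisms for which permuting the inputs only permutes the outputs. Randomized response, $k$-RAPPOR and subset selection are examples.

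**Unary encoding** [25]. This $\varepsilon$-LDP mechanism, denoted $U$, outputs $k$ independent bits. On input $x$, bit $x$ has mean $1/2$ and the others have mean $\rho$.

### 2.2 Previous Results

| Method | What is preserved | Extra requirement |
|---|---|---|
| HR and successors [1, 11, 13, 21, 22] | error in distribution or frequency estimation | none |
| Sampling from a shared list [7, 9, 16] | the law of the reports | shared randomness |
| Pseudorandom compression [14] | efficient computations on the reports | a pseudorandom generator |
| This paper | the law of the whole transcript | i.i.d. data, $n$ nearly linear in $k$ or larger |

Table 1: Ways to shorten locally private messages.

Task-specific schemes are also known for testing [3] and sparse estimation [4]. Acharya and Sun [2] show that symmetric private-coin distribution estimation needs $\log k$ bits, while one bit suffices at high privacy without symmetry.

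The closest work is that of Feldman and Talwar [14]. Their compressed mechanism is symmetric and private-coin, and its message is the seed of a pseudorandom generator. Their guarantee holds for each fixed input, but it is computational. Ours is information-theoretic and needs i.i.d. data. Bang and Lee [6] illustrate the difficulty of working report by report. Without shared randomness, reproducing one 128-bit RAPPOR report exactly at its original privacy level takes at least 124 bits.

Our proof passes through a Gaussian experiment. The classical comparisons of multinomial and Gaussian experiments [10, 20] have small error only for $n\gg k^2$. We spend $\delta n$ additional users to reach nearly linear $n$.

### 2.3 Motivation and Our Results

Matching one minimax rate does not show that long messages are useless, since they might help with another loss, test or class of distributions. Our main result bounds this advantage for all tasks. It is stated formally in Theorems 7, 9, 11 and 12.

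**Theorem 1.** *Consider any $\varepsilon$-LDP scheme on $[k]$ with $n$ users, and let $\delta\in(0,1]$.*

1. *One $\varepsilon$-LDP mechanism with $\log k+\varepsilon\log e+\log\log k+O(\log(2/\delta))$ bits simulates the scheme using $\lceil(1+\delta)n\rceil$ users. The error is at most $1/n$ once $n$ exceeds a threshold of order $\tilde O(ke^{2\varepsilon}/\delta^7)$.*
2. *If $\varepsilon\le1$ and $n\ge Ck\log k$, then $\log k+2$ bits and $O(n)$ users suffice.*
3. *For $e^\varepsilon$ up to a small multiple of $k$, some schemes need $\log k+\varepsilon\log e-O(1)$ bits at any constant rate. For fixed $\varepsilon$, simulation with $O(\log k)$ bits and $O(n)$ users can fail when $1\ll n\ll k/\log k$.*

Thus $\log k+2$ bits suffice for every task at high privacy. At large $\varepsilon$ they still suffice for minimax distribution estimation [1], but preserving all tasks costs $\varepsilon\log e$ more.

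Two limitations remain. We do not know whether the $\log\log k$ term is necessary. We also do not claim the nearly linear running time of HR for our general simulator.

## 3 A general simulation procedure

**Definition 2.** A mechanism $W$ is *$L$-regular* if

**R1.** $W(z|x)\ge1/L$ for all $x,z$, and

**R2.** $\langle v,u\rangle^2\le L\langle v,p\rangle^2F_W(p)[u]$ for all $v\in[1,e^\varepsilon]^k$, $p\in\Delta_k$ and $u\in\mathcal V$.

By R2, the map $u\mapsto uW$ is injective on $\mathcal V$. So $W$ has at least $k$ outputs, and by R1 it has at most $L$.

**Theorem 3.** *Let $W$ be $L$-regular, let $Q_1,\dots,Q_n$ be $\varepsilon$-LDP, and let $\delta\in(0,1]$. Suppose that*
$$(1+\delta)\sum_iF_{Q_i}(p)\preceq NF_W(p)\qquad\text{for all }p\in\Delta_k .$$
*Then $N$ users of $W$ simulate $(Q_1,\dots,Q_n)$ with error at most $C(n+N)^2\exp(-c\delta^3N/L)$.*

The bound does not depend on the output alphabets of the $Q_i$. Apart from $\delta$, the Fisher condition is also necessary.

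**Proposition 4.** *If $Q,W$ are $\varepsilon$-LDP and $W$ simulates $Q$ at rate $r$, then $F_Q(p)\preceq rF_W(p)$ for all $p\in\Delta_k$.*

*Proof.* Take an interior $p$ and compare it with $p+u/\sqrt n$. By the central limit theorem for the log-likelihood ratio, the total variation between the two laws of $n$ reports of $Q$ tends to $2\Phi(\frac12\sqrt{F_Q(p)[u]})-1$, where $\Phi$ is the normal distribution function. For $\lceil rn\rceil$ reports of $W$, the limit has $rF_W$ in place of $F_Q$. Post-processing cannot increase total variation. Continuity gives the claim on the boundary. □

**Simulation.** Let $\eta=\delta/100$ and $\Lambda=NF_W(p)$. Write $\xi$ for any quantity bounded by $C\exp(-c\eta^3N/L)$. We may assume that $\eta^3N/L$ is large, since Theorem 3 is otherwise trivial. In particular, $k\le L\le N$.

The server first turns its messages into Gaussian observations. The following lemma is proved in Appendix A.

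**Lemma 5.** *From $N$ reports of $W$, the server can produce $(\Sigma^*,Y^*,\Sigma,Y)$ within total variation $N^2\xi$ of a tuple with the following properties. Given the two matrices, $Y^*\sim\mathcal N(p,\Sigma^*)$ and $Y\sim\mathcal N(p,\Sigma)$ are independent, and*
$$(\Sigma^*)^{-1}\succeq\tfrac\eta2\Lambda,\qquad\Sigma^{-1}\succeq(1-8\eta)\Lambda .$$

Drawing $z$ with probability $\langle v_z,Y\rangle$ gives the correct marginal law, apart from rare negative values. Repeating this would give correlated reports, because each draw reveals something about $Y$. We remove this dependence after every draw, using the identity
$$\int_0^\infty e^{-\beta y^2/2}\,\pi(d\beta)=(1+|y|)e^{-|y|},\qquad \pi(d\beta)\propto\beta^{-5/2}e^{-1/(2\beta)}\,d\beta, \tag{2}$$
where $\pi$ is a probability measure. See [15, proof of Lemma 1], which uses (2) for data augmentation in Gibbs sampling. It follows that
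$$\psi(y):=\int e^{y-\beta y^2/2}\,\pi(d\beta)$$
equals $1+y$ for $y\ge0$, and lies in $(0,1]$ for $y<0$.

---

**Generating the reports**

**Input:** $Y^*,Y,\Sigma$. For $i=1,\dots,n$, with $v_z$ the columns of $Q_i$:

1. Output $Z_i=z$ with probability proportional to $\langle v_z,Y\rangle_+$.
2. Put $c_z=(1-3\eta)\langle v_z,Y^*\rangle$. If $c_z\le0$, go to the next $i$. Otherwise put $a=v_z/c_z$ and $y=\langle a,Y\rangle-1$.
3. Draw $\beta$ from the law $e^{y-\beta y^2/2}\pi(d\beta)/\psi(y)$.
4. Replace $(Y,\Sigma)$ by
$$Y'=Y-(1-\beta y)\Sigma a,\qquad\Sigma'=\Sigma+\beta\,\Sigma aa^\top\Sigma .$$

---

**Lemma 6.** *Fix $a$ and $\beta\ge0$. If the law of $Y$ is proportional to $e^{y-\beta y^2/2}\mathcal N(p,\Sigma)(dY)$, then $Y'\sim\mathcal N(p,\Sigma')$. Moreover, $(\Sigma')^{-1}\succeq\Sigma^{-1}-\beta aa^\top$.*

*Proof.* The vector $Y$ is Gaussian with precision $P=\Sigma^{-1}+\beta aa^\top$. For such a vector, minus the gradient of the log-density has law $\mathcal N(0,P)$. Here that quantity is the projection on $\mathcal V$ of $\Sigma^{-1}(Y-p)-(1-\beta y)a$. Multiplying it by $\Sigma$ gives $Y'-p$, with covariance $\Sigma P\Sigma=\Sigma'$. Finally, $(\Sigma')^{-1}=\Sigma^{-1}-\beta aa^\top/(1+\beta a^\top\Sigma a)$. □

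So after each report, the server again holds a Gaussian observation centred at $p$, even conditionally on that report. The precision it loses is, on average, essentially the Fisher information of the report. Appendix B turns this into a proof of Theorem 3.

## 4 Optimal compression for the high privacy regime

**Privatization scheme.** Let $\mu$ be a distribution on sign vectors $s\in\{\pm1\}^k$. In the mechanism $W_\mu$, a user with input $x$ draws $s\sim\mu$. The user sends the index of $s$, together with the sign $s_x$ flipped with probability $\rho$. This mechanism is $\varepsilon$-LDP, has $2|\operatorname{supp}\mu|$ outputs, and satisfies
$$F_{W_\mu}(p)[u]=\mathbb E_\mu\frac{\gamma^2\langle s,u\rangle^2}{1-\gamma^2\langle s,p\rangle^2}\ge\gamma^2\,\mathbb E_\mu\langle s,u\rangle^2. \tag{3}$$

**Theorem 7.** *Let $\varepsilon\le1$ and $\delta\in(0,1]$. Every $\varepsilon$-LDP scheme with $n$ users is simulated by some $W_\mu$ with either of the following guarantees:*

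1. *at most $4k$ outputs, $Cn$ users, and error $Cn^2e^{-cn/k}$;*
2. *at most $Ck/\delta^2$ outputs, $\lceil(1+\delta)n(e^\varepsilon+1)^2/4\rceil$ users, and error $Cn^2e^{-c\delta^6n/k}$.*

*If users may run different mechanisms, both guarantees hold with one-bit messages and no shared randomness.*

*Proof.* Choose $i$ uniformly, and choose an output $z$ of $Q_i$ with probability $b_z$, as in (1). Draw a sign vector $s$ with mean $2f_z-\mathbf 1$. With the leftover probability, take any sign vector. Let $G=\mathbb E\,ss^\top$. Since
$$F_{Q_i}(p)[u]\le t^2\sum_zb_z\langle f_z,u\rangle^2, \tag{4}$$
Jensen's inequality gives $\sum_iF_{Q_i}(p)\preceq nt^2G/4$.

We use the theorem of Batson, Spielman and Srivastava [8]. For an integer $d\ge2$, any finite sum $A$ of positive semidefinite rank-one $k\times k$ matrices has a nonnegative reweighting $A'$ with at most $dk$ terms such that
$$A\preceq A'\preceq\kappa_dA,\qquad \kappa_d=\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2\le34 .$$

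For $\theta\in(0,1/2]$, apply this to $A=(1-\theta)G+\theta I$, which is an average of matrices $ss^\top$. Each $ss^\top$ has trace $k$, so the new weights sum to at most $\kappa_d$. Normalize them, and mix in the uniform distribution on their support with weight $\theta$. The resulting $\mu$ has at most $dk$ atoms, each of mass at least $\theta/(dk)$. By (3),
$$F_{W_\mu}(p)\succeq\gamma^2\,\frac{1-\theta}{\kappa_d}\big((1-\theta)G+\theta I\big).$$
For $v\in[1,e^\varepsilon]^k$ and $u\in\mathcal V$,
$$\langle v,u\rangle^2\le t^2k\|u\|_2^2/4,\qquad\langle v,p\rangle\ge1. \tag{5}$$
Since $t/\gamma=e^\varepsilon+1\le4$, the mechanism is $L$-regular with $L=Cdk/\theta$. Now apply Theorem 3. For part 1, take $d=2$ and $\theta=1/2$. For part 2, take $\theta=c\delta$ and $d=\lceil\theta^{-2}\rceil$, and use $\delta/2$ in that theorem.

For the last claim, replace $N$ users of $W_\mu$ by $\lceil(1+\delta)N\mu(s)\rceil$ users assigned to each atom $s$. They send only their noisy sign. The server draws $N$ atoms from $\mu$ and pairs each with an unused sign from its group. By Chernoff's bound, some group runs out with probability at most $Le^{-\delta^2N/(3L)}$. This uses at most $(1+\delta)N+L$ users, and $L\le\delta N$ whenever the error bound is nontrivial. Rescale $\delta$ to finish. □

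For label-invariant targets, HR itself serves as the mechanism.

**Corollary 8.** *Let $\varepsilon\le1$ and $\delta\in(0,1]$. Then $n$ users of any label-invariant $\varepsilon$-LDP mechanism are simulated, with error $Cn^2e^{-c\delta^3n/k}$, by*
$$\Big\lceil(1+\delta)\,\frac{k}{k-1}\cdot\frac{e^\varepsilon(e^\varepsilon+1)}2\,n\Big\rceil$$
*users of HR.*

*Proof.* Orthogonality of the rows of $H$ gives $F_{\rm HR}(p)[u]\ge\gamma^2\|u\|_2^2/(1+\gamma)$. By (5), HR is $Ck$-regular. The form $\sum_zb_z\langle f_z,u\rangle^2$ is permutation invariant, so it is a multiple of $\|u\|_2^2$ on $\mathcal V$. Its trace on $\mathcal V$ is at most $k/4$. Hence (4) gives $F_Q(p)[u]\le\frac{t^2k}{4(k-1)}\|u\|_2^2$. Apply Theorem 3. □

The factor multiplying $n$ tends to $1+\delta$ as $\varepsilon\to0$ and $k\to\infty$. In that limit, and for $n\gg k\log k$, RAPPOR and subset selection have no advantage over HR in any task.

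## 5 General privacy regimes

For large $\varepsilon$, Fisher information varies greatly with $p$, and it must be preserved at all $p$ together. We restrict the mechanism to a random pool of outputs. Pseudorandom pools are used in the same way in [14, 18].

**Privatization scheme.** Let $\theta=\delta/20$, let $K=\lceil Cke^\varepsilon\log k/\theta^4\rceil$, and let $\bar p$ be uniform on $[k]$.

1. Let $R$ run $U$ with probability $\theta$, and each $Q_i$ with probability $(1-\theta)/n$. Its output includes which mechanism was run.
2. Draw $K$ independent outputs $z_j$ from $\bar pR$. Let $w_j=v_{z_j}/\langle v_{z_j},\bar p\rangle$, where $v_z$ are the columns of $R$. Fix a draw satisfying (8) and (9) below.
3. Put $W(j|x)=(1-\theta)w_j(x)/K$, and give the remaining probability to an extra output $\perp$.

The draw is made once, as part of the definition of $W$.

### 5.1 Performance

**Theorem 9.** *For all $\varepsilon>0$ and $\delta\in(0,1]$, this construction gives an $\varepsilon$-LDP mechanism with at most $Cke^\varepsilon\log k/\delta^4$ outputs. With $\lceil(1+\delta)n\rceil$ users, it simulates $(Q_1,\dots,Q_n)$ with error at most*
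$$Cn^2\exp\Big(-\frac{c\,\delta^7n}{ke^{2\varepsilon}\log k}\Big).$$

If all the $Q_i$ are equal, $W$ can be chosen independently of $n$. The mechanism $U$ is included so that no single output carries too much of the information.

**Lemma 10.** *For $v\in[1,e^\varepsilon]^k$, $p\in\Delta_k$ and $u\in\mathcal V$,*
$$\frac{\langle v,u\rangle^2}{\langle v,p\rangle\langle v,\bar p\rangle}\le24k\,F_U(p)[u].$$

*Proof.* For $z\in\{0,1\}^k$, let $\phi(z)=\sum_xh_x(z_x-\rho)$. Under $pU$, its mean is $\gamma\langle h,p\rangle/2$ and its second moment is at most $\sum_xh_x^2(\rho+p_x)$. By Cauchy–Schwarz,
$$\gamma^2\langle h,u\rangle^2/4\le F_U(p)[u]\sum_xh_x^2(\rho+p_x).$$
Taking $h_x=u_x/(\rho+p_x)$ gives
$$F_U(p)[u]\ge\frac{\gamma^2}4\sum_x\frac{u_x^2}{\rho+p_x}. \tag{6}$$
Write $v=\mathbf 1+tf$. By Cauchy–Schwarz and (6),
$$\langle v,u\rangle^2\le\frac4{\rho^2}\sum_xf_x^2(\rho+p_x)\,F_U(p)[u]\le\frac{4k}{\rho^2}\langle f,\bar p\rangle\big(\rho+\langle f,p\rangle\big)F_U(p)[u]. \tag{7}$$
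For $a\in[0,1]$ we have $a/(1+ta)\le e^{-\varepsilon}\le2\rho$. Thus $\langle f,\bar p\rangle\le2\rho\langle v,\bar p\rangle$ and $\rho+\langle f,p\rangle\le3\rho\langle v,p\rangle$. Substitute these in (7). □

**Proof of Theorem 9.** Define
$$\hat F(p)[u]=\frac1K\sum_j\frac{\langle w_j,u\rangle^2}{\langle w_j,p\rangle}.$$
Its expectation is $F_R(p)[u]$. By Lemma 10, each of the $K$ ratios is at most $(24k/\theta)F_R(p)[u]$.

The matrix Chernoff bound [23] says that an average of $K$ i.i.d. matrices $0\preceq X\preceq MI$, with mean $I$ and dimension at most $k$, dominates $(1-\theta)I$ except with probability $ke^{-\theta^2K/(2M)}$. Let $\ell=\lceil e^\varepsilon/\theta\rceil$. A union bound over at most $k^\ell$ distributions shows that, with probability at least $3/4$,
$$\hat F(\hat p)\succeq(1-\theta)F_R(\hat p)\quad\text{for every empirical distribution $\hat p$ of $\ell$ points.} \tag{8}$$

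Each $w_j(x)$ has mean 1 and lies in $[e^{-\varepsilon},e^\varepsilon]$, so its variance is at most $t^2e^{-\varepsilon}$. By Bernstein's inequality, except with probability $2ke^{-K\theta^2\rho/5}\le1/4$,
$$\Big|\frac1K\sum_jw_j(x)-1\Big|\le\theta\gamma\quad\text{for all }x. \tag{9}$$
So a suitable draw exists. By (9), $W(\perp|x)\in[\theta(1-\gamma),\theta(1+\gamma)]$. Since $(1+\gamma)/(1-\gamma)=e^\varepsilon$, $W$ is an $\varepsilon$-LDP mechanism.

We extend (8) to all $p$ by a form of Maurey's empirical method. Let $\hat p$ be the empirical distribution of $\ell$ draws from $p$. For $v\in[1,e^\varepsilon]^k$, put $X=\langle v,\hat p\rangle\ge1$ and $m=\mathbb EX$. Then $\operatorname{Var}X\le e^\varepsilon m/\ell$, and
$$1\le\mathbb E\frac mX=1+\mathbb E\frac{(X-m)^2}{mX}\le1+\theta .$$
Applying this to every column, and using (8),
$$(1+\theta)\hat F(p)\succeq\mathbb E\hat F(\hat p)\succeq(1-\theta)\,\mathbb EF_R(\hat p)\succeq(1-\theta)F_R(p).$$
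Hence, for all $p$,
$$F_W(p)\succeq(1-3\theta)F_R(p)\succeq\frac{1-4\theta}n\sum_iF_{Q_i}(p)+\frac\theta2F_U(p).$$
Together with Lemma 10 and $\langle v,\bar p\rangle\le e^\varepsilon\langle v,p\rangle$, this gives R2 with constant $48ke^\varepsilon/\theta$. All entries of $W$ are at least $e^{-\varepsilon}/(2K)$. So $W$ is $2Ke^\varepsilon$-regular. Finally, $(1+\delta)(1-4\theta)\ge1+\delta/2$, and Theorem 3 applies. □

## 6 Lower bounds

The first bound shows that the factor $ke^\varepsilon$ in Theorem 9 is necessary, even with a large constant factor more users.

**Theorem 11.** *For every $r\ge1$ there is $c_r>0$ with the following property. If $e^\varepsilon\le c_rk$, there is an $\varepsilon$-LDP mechanism $Q$ such that every $\varepsilon$-LDP mechanism simulating $Q$ at rate $r$ has at least $c_rke^\varepsilon$ outputs.*

The second shows that a nearly linear number of users is necessary, even without symmetry. It concerns the $\varepsilon$-LDP mechanism $Q^\circ(z|x)=2^{-k}(1+\gamma z_x)$ with outputs $z\in\{\pm1\}^k$.

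**Theorem 12.** *For every $\varepsilon>0$ and $r\ge1$ there are $n_0,c_0>0$ with the following property. Let $n_0\le n\le k$. Suppose that an $\varepsilon$-LDP scheme with at most $rn$ users and at most $2^B$ possible transcripts simulates $n$ users of $Q^\circ$ with error $1/8$. Then $B+1\ge c_0k$.*

Both are proved in Appendix C.

## A Proof of Lemma 5

We first convert a Poisson count to a Gaussian. We follow the approach of Lou, Bresler and Pananjady [17]: find an exact signed kernel and bound its negative part.

**Lemma 13.** *For $\sigma\ge1$ there is a randomized map that takes $\operatorname{Poi}(\lambda)$ to within total variation $C\sigma^2e^{-c\eta^3\sigma^2}$ of $\mathcal N(\lambda,\sigma^2)$, whenever $0<(1+\eta)\lambda\le\sigma^2$.*

*Proof.* Let $P_\lambda$ be the Poisson mass function, $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2)$, and $\mathrm{He}_j$ the probabilists' Hermite polynomial. Put
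$$T_j(y)=\varphi_\sigma(y)\,\sigma^{-j}\,\mathrm{He}_j(\sigma+y/\sigma).$$
The generating function $\sum_j\mathrm{He}_j(x)s^j/j!=e^{sx-s^2/2}$ gives
$$\int T_j=1,\qquad\sum_jP_\lambda(j)T_j(y)=\varphi_\sigma(y-\lambda).$$
On input $j$, sample from the normalized positive part of $T_j$. The error is at most $\sum_jP_\lambda(j)\nu_j$, where $\nu_j=\int(T_j)_-$.

Cramér's inequality [5, 22.14.17] gives $|\mathrm{He}_j(x)|\le2\sqrt{j!}\,e^{x^2/4}$. In the variable $x=\sigma+y/\sigma$, it follows that
$$|T_j(y)|\,dy\le C\,P_{\sigma^2}(j)^{-1/2}e^{-(x-2\sigma)^2/4}\,dx. \tag{10}$$

*Small $j$.* Suppose $j=r^2\sigma^2\le(1-\eta/8)\sigma^2$. The polynomial $\mathrm{He}_j$ is positive for $x>2\sqrt j$. Integrating (10) over $x\le2\sqrt j$ and using Stirling's formula,
$$\nu_j\le C\sqrt\sigma\,e^{-\sigma^2g(r)},\qquad g(r)=(1-r)^2-\frac{1-r^2}2-r^2\ln r .$$
Here $g(1)=0$ and $g'(r)=-2(1-r+r\ln r)\le-(1-r)^2$ on $(0,1]$. So $g(r)\ge(1-r)^3/3\ge c\eta^3$.

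*Large $j$.* Suppose $j>(1-\eta/8)\sigma^2$. Write $\lambda=(1-d)\sigma^2$, where $d\ge\eta/2$. Then
$$P_\lambda(j)/P_{\sigma^2}(j)=e^{d\sigma^2}(1-d)^j\le e^{-3d^2\sigma^2/16}.$$
By (10), $P_\lambda(j)\nu_j\le Ce^{-c\eta^2\sigma^2}P_{\sigma^2}(j)^{1/2}$. Cauchy–Schwarz with weights $(1+j)^{\pm1}$ gives $\sum_jP_{\sigma^2}(j)^{1/2}\le C\sigma^2$. Adding the two ranges proves the lemma. □

**Proof of Lemma 5.** We use Poissonization and a pilot sample, as is standard [19]. Put $N'=(1-2\eta)N$. Take disjoint batches of $\operatorname{Poi}(\eta N)$ and $\operatorname{Poi}(N')$ reports. Their total exceeds $N$ with probability at most $\xi$. Up to this error, all output counts in both batches are independent Poisson variables.

Let $q=pW$. By R1 and Chernoff's bound, except with probability $N\xi$, the first batch gives estimates $\hat q_z\in(1\pm\eta)q_z$ for all $z$. Put $\sigma_z^2=(1+3\eta)N'\hat q_z$. Then
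$$(1+\eta)N'q_z\le\sigma_z^2\le(1+5\eta)N'q_z,\qquad N/(2L)\le\sigma_z^2\le2N .$$
Lemma 13 converts the second batch to independent observations $\mathcal N(N'q_z,\sigma_z^2)$, with total error $N^2\xi$.

Weighted least squares over vectors with coordinate sum 1 now gives $\tilde Y\sim\mathcal N(p,\tilde\Sigma)$. The matrix $\tilde\Sigma$ is known to the server, and
$$\tilde\Sigma^{-1}\succeq\frac{N'}{1+5\eta}F_W(p)\succeq(1-7\eta)\Lambda .$$
Draw an independent $\Gamma\sim\mathcal N(0,\tilde\Sigma)$, and set
$$Y^*=\tilde Y+\sqrt{(1-\eta)/\eta}\;\Gamma,\qquad Y=\tilde Y-\sqrt{\eta/(1-\eta)}\;\Gamma .$$
These are independent, with covariances $\tilde\Sigma/\eta$ and $\tilde\Sigma/(1-\eta)$. □

## B Proof of the simulation bound (Theorem 3)

At a cost of $N^2\xi$, assume that the conclusion of Lemma 5 holds exactly. By R2, every column $v$ of an $\varepsilon$-LDP mechanism satisfies
$$v^\top\Sigma v\le\frac L{sN}\langle v,p\rangle^2\qquad\text{whenever }\Sigma^{-1}\succeq s\Lambda. \tag{11}$$

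For an output $z$ of $Q_i$, write $q_z=\langle v_z,p\rangle$. Call $z$ *good* if $|\langle v_z,Y^*\rangle-q_z|\le\eta q_z$. For good $z$,
$$1+2\eta\le q_z/c_z\le1+5\eta. \tag{12}$$
Let $\omega_i$ be the $pQ_i$-mass of the outputs that are not good. By (11), $\mathbb E\omega_i\le\xi$. From now on, condition on $Y^*$ and the initial covariance matrices. Call $\Sigma$ *safe* if $\Sigma^{-1}\succeq\eta\Lambda$.

**The ideal process.** Given the current $\Sigma$, draw $z$ from $pQ_i$ independently of the past.

- If $z$ is not good, draw $Y\sim\mathcal N(p,\Sigma)$ and make no update.
- If $z$ is good, draw $(Y,\beta)$ from the law proportional to $e^{y-\beta y^2/2}\mathcal N(p,\Sigma)(dY)\,\pi(d\beta)$, and apply Step 4.

The reports of this process have exactly the target law. By Lemma 6, given the reports and covariances so far, the vector left after each step has law $\mathcal N(p,\Sigma)$ for the updated $\Sigma$.

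**One step.** Suppose that $\Sigma$ is safe and $Y\sim\mathcal N(p,\Sigma)$. We claim that the real and ideal steps differ by at most $\xi+C\omega_i$ in total variation.

Put $r_z=\langle v_z,Y\rangle/q_z$. This is Gaussian with mean 1 and, by (11), variance at most $L/(\eta N)\le1$. With respect to $q\otimes\mathcal N(p,\Sigma)$, the real density of $(z,Y)$ is $(r_z)_+/D$, where
$$D=\sum_zq_z(r_z)_+=1+\sum_zq_z(r_z)_- .$$
Its $L^1$ distance from the function $r_z$ is at most $2\mathbb E(D-1)\le\xi$. Outputs that are not good have real probability at most $2\omega_i$ and ideal probability $\omega_i$.

For good $z$, the ideal density is $\psi(y)/\mathbb E\psi(y)$, while $r_z=(1+y)/\mathbb E(1+y)$. By (11) and (12), $y$ is Gaussian with mean in $[2\eta,5\eta]$ and variance at most $2L/(\eta N)$. Therefore
$$\mathbb E|\psi(y)-(1+y)|\le\mathbb E\big[(1+|y|)\mathbb I\{y<0\}\big]\le\xi .$$
So the ideal density is also within $\xi$ of $r_z$ in $L^1$. Given a good $z$ and $Y$, both processes draw $\beta$ and update in the same way. This proves the claim.

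The same estimates show that an ideal step from a safe state has $z$ good and $y<\eta$ with probability at most $\xi$.

**The ideal process stays safe.** Let $M(w)=(1+w)e^{-w}$. For $y>0$ and $0\le s\le y^2/2$, identity (2) gives
$$\mathbb E[e^{s\beta}\mid y]=\frac{M(\sqrt{y^2-2s})}{M(y)}\le e^s. \tag{13}$$
The inequality holds because the logarithm of the ratio has $s$-derivative $1/(1+\sqrt{y^2-2s})\le1$.

In step $i$, let $\tilde a=\Lambda^{-1/2}a$, with $a$ projected on $\mathcal V$. Put $X_i=\beta\tilde a\tilde a^\top$ if $z$ is good and $y\ge\eta$, and $X_i=0$ otherwise. For good $z$, (11) and (12) give $\|\tilde a\|^2\le2L/N$.

Take $\lambda=\eta^2N/(4L)$, so that $\lambda\|\tilde a\|^2\le\eta^2/2$. Since $X_i$ has rank at most one, (13) and then (12) give
$$\mathbb E[e^{\lambda X_i}\mid\text{past}]\preceq I+\lambda(1+\eta)\,\mathbb E[\tilde a\tilde a^\top;\,z\text{ good}]\preceq I+A_i,$$
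where
$$A_i=\lambda(1+12\eta)\,\Lambda^{-1/2}F_{Q_i}(p)\,\Lambda^{-1/2}.$$
The $A_i$ are deterministic. By the hypothesis of the theorem and $\delta=100\eta$, we have $\sum_iA_i\preceq\lambda(1-10\eta)I$.

Lieb's concavity theorem implies that $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\ln\mathbb Ee^X)$ for fixed symmetric $A$ and random symmetric $X$ [23, Corollary 3.3]. Applying this conditionally for $i=n,\dots,1$ yields
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_iA_i\Big)\le ke^{\lambda(1-10\eta)}.$$
Hence $\sum_iX_i\preceq(1-9\eta)I$, except with probability $ke^{-\lambda\eta}\le k\xi$.

Also, except with probability $n\xi$, no step from a safe state has $z$ good and $y<\eta$. When both events hold, Lemma 6 and induction on $i$ give
$$\Sigma^{-1}\succeq(1-8\eta)\Lambda-(1-9\eta)\Lambda=\eta\Lambda$$
at all times. So the ideal process is ever unsafe with probability at most $(n+k)\xi$.

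**Conclusion.** Let $d_i$ be the total variation between the real and ideal laws of $(Z_1,\dots,Z_i,\Sigma,Y)$ after step $i$, so that $d_0=0$. Apply the real step to both laws at time $i-1$, and then use the one-step claim. This gives
$$d_i\le d_{i-1}+\xi+C\omega_i+(n+k)\xi .$$
Sum over $i$, average over $Y^*$ and the initial covariances, and add the error of Lemma 5. The total is at most $(n+N)^2\xi$. □

## C Proofs of the lower bounds

### C.1 Proof of Theorem 11

We build $\Omega_r(k)$ directions, each of which needs $\Omega_r(e^\varepsilon)$ outputs, while one output can help only $O_r(1)$ directions.

Fix a small $\tau=\tau(r)\in(0,1)$. If $t<6/\tau^3$, take $Q$ to be randomized response. By Proposition 4, $F_W$ is positive definite, so $W$ has at least $k$ outputs, which suffices. Now assume $t\ge6/\tau^3$, and put
$$G=\lceil t/\tau\rceil,\qquad m=\lfloor k/(2G)\rfloor,\qquad m'=\lfloor\tau m\rfloor .$$
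For small enough $c_r$, we have $m'\ge1$ and $Gm'\ge\tau k/8$. Identify $2mG$ of the inputs with $[G]\times[m]\times\{\pm1\}$, and call the first coordinate the *group*. The mechanism $Q$ treats any other input as a copy of one of these, and we ignore such inputs below.

**The directions.** There is $\Xi\in\{\pm1\}^{m'\times m}$ such that, for all $h\in\mathbb R^m$,
$$\|\Xi h\|_2\le C\big(\sqrt{m'}\,\|h\|_2+m^{1/4}\|h\|_{4/3}\big). \tag{14}$$
To see this, let $T$ be the unit ball of the norm in parentheses. Its Euclidean radius is at most $1/\sqrt{m'}$, and its Gaussian width is at most $3^{1/4}$. Chevet's inequality for a random sign matrix [24] gives
$$\mathbb E\sup_{h\in T}\|\Xi h\|_2\le C\big(\operatorname{width}(T)+\sqrt{m'}\operatorname{radius}(T)\big)\le C .$$

For $g\in[G]$ and $a\in[m']$, define $u_{g,a}\in\mathcal V$ by $u_{g,a}(g,x,\pm1)=\pm\Xi_{a,x}$, and let it vanish on other groups. Suppose $f\in[0,1]^k$ has mean $s$ on group $g$. The vector $h_x=f(g,x,1)-f(g,x,-1)$ satisfies $\|h\|_\infty\le1$ and $\|h\|_1\le2ms$. So (14) gives, for an absolute constant $C_1$,
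$$\sum_a\langle f,u_{g,a}\rangle^2/m^2\le C_1s(\tau+\sqrt s). \tag{15}$$

**The mechanism.** Choose $a\in[m']$ and a sign $\sigma$ uniformly. Select each group independently with probability $1/t$. Let $S$ be the union, over selected groups $g$, of the sets $\{u_{g,a}=\sigma\}$. Every input lies in $S$ with probability $1/(2t)$, so
$$Q(S|x)=\tfrac23\Pr(S)\big(1+t\,\mathbb I\{x\in S\}\big)$$
is an $\varepsilon$-LDP mechanism.

Fix $(g,a)$. Let $p$ be the equal mixture of three distributions: uniform on all $2mG$ inputs, uniform on $\{u_{g,a}=-1\}$, and an arbitrary $\nu$ supported outside group $g$. With probability $1/(2m't)$, the choices above are $a$ and $\sigma=1$, and $g$ is selected. On that event $\langle\mathbf 1_S,u_{g,a}\rangle=m$, and the conditional mean of $t\,p(S)$ is at most 2. Jensen's inequality gives $F_Q(p)[u_{g,a}]\ge tm^2/(9m')$.

Let $W$ have $K$ outputs and simulate $Q$ at rate $r$. Write its columns as in (1). Put $w_z=tb_z$ and $E_{z,g,a}=\langle f_z,u_{g,a}\rangle^2/m^2$, and let $s_{z,g}$ be the mean of $f_z$ on group $g$. The rows of $W$ sum to one, so
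$$\sum_zw_z\le t,\qquad\sum_zw_zs_{z,g}\le1\quad\text{for each }g. \tag{16}$$
By Proposition 4, for every $(g,a)$ and every $\nu$,
$$\sum_z\frac{w_zE_{z,g,a}}{1+t\langle f_z,p\rangle}\ge\frac1{9rm'}. \tag{17}$$

**Each output serves few directions.** Call $z$ *dense* on $g$ if $s_{z,g}>\tau^2$. Say that $z$ *serves* $(g,a)$ if both of the following hold:

- $z$ is dense on $g$ and on some other group;
- $f_z$ has mean below $3/(\tau t)$ both on all inputs and on $\{u_{g,a}=-1\}$.

The first mean bound shows that such a $z$ is dense on at most $3G/(\tau^3t)\le6/\tau^4$ groups. The second says that $s_{z,g}-\langle f_z,u_{g,a}\rangle/(2m)<\tau^2/2$, so $E_{z,g,a}>\tau^4$. By (15), this holds for at most $2C_1/\tau^4$ values of $a$ in each group. Thus an output serves at most $12C_1/\tau^8$ pairs.

**Counting.** Suppose $K<c_rke^\varepsilon$, with $c_r$ small enough in terms of $\tau$. Then at least $Gm'/2$ pairs $(g,a)$ are each served by at most $\tau^3t/3$ outputs. For such a pair, pick for each serving output $z$ an input outside group $g$ at which $f_z>\tau^2$. Let $\nu$ be uniform on this list, or arbitrary if the list is empty. Every serving output then has $t\langle f_z,p\rangle\ge1/\tau$.

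Sum (17) over these pairs. Every term falls in at least one of three classes, which we bound by (15) and (16).

- Terms with $z$ not dense on $g$ contribute at most $2C_1\tau\sum_{g,z}w_zs_{z,g}\le2C_1\tau G$.
- Terms with $z$ dense on $g$ and on no other group contribute at most $2C_1\sum_zw_z\le2C_1\tau G$.
- Terms with $t\langle f_z,p\rangle\ge1/\tau$ contribute at most $2C_1\tau\sum_{g,z}w_zs_{z,g}\le2C_1\tau G$.

Hence $G/(18r)\le6C_1\tau G$. This is false for $\tau<1/(108C_1r)$. □

### C.2 Proof of Theorem 12

Constants here may depend on $\varepsilon$ and $r$. Let $s=\lceil\sqrt n\rceil$. Draw $x_1,\dots,x_s$ uniformly without replacement from $[k]$, and let $p$ be uniform on the set $S$ they form. Let $T$ be the transcript of the simulating scheme. Let $M_1(T)\in\mathbb R^k$ and $M_2(T)\in\mathbb R^{k\times k}$ be the posterior laws of $x_1$ and $(x_1,x_2)$.

**The posterior is spread out.** The set $S$ conditioned on $(x_1,x_2)$ can be coupled with an unconditioned copy so that they differ by at most two replacements. Two replacements change each output probability of an $\varepsilon$-LDP mechanism by a relative amount of at most $2t/s$. By tensorization and joint convexity of $\chi^2$,
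$$1+\chi^2(P_{T|x_1,x_2}\,\|\,P_T)\le(1+4t^2/s^2)^{rn}\le C .$$
The average of the left side over $(x_1,x_2)$ equals $k(k-1)\,\mathbb E\|M_2\|_F^2$. Hence
$$\mathbb E\|M_2\|_F\le C/k,\qquad\mathbb E\|M_1\|_2\le\sqrt k\,\mathbb E\|M_2\|_F\le C/\sqrt k. \tag{18}$$

**A typical set.** Let $\zeta\in\mathbb R^k$ be the sum of $n$ reports in $\{\pm1\}^k$. Let $A$ be the set of $\zeta$ satisfying
$$\|\zeta\|_4^2\le Cn\sqrt k\quad\text{and}\quad\zeta^\top M_2(T')\zeta\le Cn(B+1)\|M_2(T')\|_F\ \text{ for every transcript }T' .$$

First let the reports be uniformly random. For a nonzero matrix $M$ with zero diagonal, the Hanson–Wright inequality [24] gives $\Pr(\zeta^\top M\zeta>\lambda n\|M\|_F)\le2e^{-c\lambda}$ for $\lambda\ge1$. A union bound over transcripts, with Markov's inequality for $\|\zeta\|_4^4$, makes $\Pr(\zeta\notin A)$ an arbitrarily small constant when $C$ is large.

Now let the reports come from $Q^\circ$ with the random $p$. Let $p',S'$ be an independent copy of $p,S$. The likelihood ratio with respect to uniform reports has second moment
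$$\mathbb E(1+\gamma^2\langle p,p'\rangle)^n\le\mathbb E\,e^{|S\cap S'|}\le e^{(e-1)s^2/k}\le e^8 .$$
By Cauchy–Schwarz, we may therefore take $\Pr(\zeta\notin A)\le1/8$ for these reports.

Given $p$, the variable $\langle\zeta,p\rangle$ has mean $n\gamma/s$ and variance at most $n/s$. For large $n$, Chebyshev's inequality gives $\langle\zeta,p\rangle^2\ge\gamma^2n/16$ with probability at least $7/8$.

**Comparison.** The simulation error is at most $1/8$ for each $p$. So the sum $\zeta$ of the *simulated* reports satisfies
$$\mathbb E\big[\langle\zeta,p\rangle^2\,\mathbb I\{\zeta\in A\}\big]\ge\gamma^2n/32 .$$
On the other hand, this $\zeta$ is independent of $x_1,\dots,x_s$ given $T$. Therefore
$$\mathbb E[\langle\zeta,p\rangle^2\mid T,\zeta]=\frac1s\sum_x\zeta_x^2M_1(x)+\Big(1-\frac1s\Big)\zeta^\top M_2\zeta .$$
Use $\sum_x\zeta_x^2M_1(x)\le\|\zeta\|_4^2\|M_1\|_2$, the definition of $A$, and (18). We obtain
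$$\frac{\gamma^2n}{32}\le Cn\Big(\frac1s+\frac{B+1}k\Big).$$
For large $n_0$, this forces $B+1\ge c_0k$. □
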